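# Worst-case Redundancy of Optimal Binary AIFV Codes for Sources without a Dominant Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary AIFV codes use two code trees and a decoding delay of at most two bits. Hu, Yamamoto and Honda found their worst-case redundancy when the largest symbol probability $p_{\max}$ is at least $1/2$, and proved the bound $1/4$ otherwise. For every $p\le 1/2$, we determine the exact worst-case redundancy over finite memoryless sources with $p_{\max}\le p$. It is approached by nearly uniform sources that contain one extra symbol of vanishing probability. As a consequence, for $p_{\max}\le1/2$ the redundancy is at most $\sigma+\log_2\frac{4}{4-p_{\max}}$, where $\sigma\approx0.0861$ is Gallager's constant for Huffman codes. This bound is tight up to $O(p_{\max}^2)$ along a sequence of values tending to zero. We also determine the worst case under the equality constraint $p_{\max}=p$ for $p\in[0.2,0.28]\cup[1/3,1/2]$ and for all sufficiently small $p$.

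## I. Introduction

A Huffman code is optimal among uniquely decodable codes with one code tree. Binary almost instantaneous fixed-to-variable length (AIFV) codes [2] can do better, because they switch between two trees and place some symbols on internal nodes. Hashimoto and Iwata [3] proved that AIFV codes attain the optimal average length among 2-bit delay decodable codes with finitely many code tables. Their redundancy therefore measures what two bits of delay can achieve.

For Huffman codes, the dependence of the redundancy on the largest probability $p_{\max}$ was studied by Gallager [4], Johnsen [5], Capocelli and De Santis [6], and Manstetten [7]. For AIFV codes, Hu, Yamamoto and Honda [1] found the exact worst case for each $p_{\max}\ge1/2$. Below $1/2$ they obtained the constant bound $1/4$, and they asked for the true dependence on $p_{\max}$ and for a comparison with Huffman codes. Later work on the worst case concerns codes with more trees [8], [9]. To our knowledge, $1/4$ is still the best AIFV-specific bound for two trees in this range.

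This paper makes two contributions. First, for every $p\le1/2$ we find the worst-case redundancy over sources with $p_{\max}\le p$. This is the best possible bound that is non-decreasing in $p_{\max}$. It shows that two bits of delay leave Gallager's constant unchanged, but reduce the coefficient of $p_{\max}$ in his bound from $1$ to $1/(4\ln2)\approx0.361$, to first order. It also shows that the simple code constructed in [1] is minimax optimal on each of these classes.

Second, we treat the constraint $p_{\max}=p$, under which the worst case is not monotone. We determine it on $[0.2,0.28]$, on $[1/3,1/2]$, and for all sufficiently small $p$. For the remaining values of $p$ we prove only bounds.

We use three ideas from earlier work. The lifting of leaves and its telescoping estimate come from [1]. Charging a price for each master node comes from the construction algorithms of [2], [10]. Reducing to the top of a Huffman tree, using convexity, and adding a symbol of vanishing probability are standard in the study of Huffman codes [4]–[7].

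Section II reviews AIFV codes and the known bounds. Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries

A source is a finite probability vector $P$ with at least two entries, all positive. Logarithms are binary, $H$ is the entropy, $h$ is the binary entropy function, and $t^+=\max\{t,0\}$. We write $a^{\times j}$ for $j$ copies of $a$, and put
$$\lambda=\log e,\qquad \sigma=1-\lambda+\log\lambda\approx0.0861 .$$

### A. Binary AIFV codes

A binary AIFV code consists of two trees $T_0$ and $T_1$. In each tree, every symbol is assigned to a leaf or to a *master node*. All codewords below a master node continue with $00$. The tree $T_1$ consists of two subtrees, rooted at $1$ and $01$. The next symbol is encoded by $T_0$ after a leaf and by $T_1$ after a master node. We assume that there are no nodes with one child beyond those required by these rules, since deleting such a node only shortens codewords.

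Let $L_i$ be the average length of $T_i$, and let $\mu_i$ be the probability of its master nodes. The stationary probabilities satisfy $\pi_1=\pi_0\mu_0+\pi_1\mu_1$. Hence, for every real $c$, the average length of the code is
$$L=\pi_0(L_0+c\mu_0)+\pi_1(L_1+c\mu_1-c).\tag{1}$$
We call $L_i+c\mu_i$ the *cost* of $T_i$ at price $c$. The minimum of $L-H(P)$ over all binary AIFV codes is denoted by $r(P)$.

### B. Huffman trees and the lifted code

Huffman's algorithm repeatedly merges the two smallest weights. A *stage* is the vector $x=(x_1\ge\dots\ge x_N)$ of weights present after some number of merges. Consider a sibling pair $a\ge b$. If $a$ is an internal node, its children weigh at most $b$ each. So $a>2b$ implies that $a$ is a leaf.

To *lift* a leaf $a$ is to move it to its parent, make it a master node, and hang the subtree of its sibling below it at $00$.

Let $p_{\max}\le1/2$. The *lifted code* of [1] is defined as follows. Its $T_0$ is the Huffman tree with $a$ lifted in every sibling pair with $a>2b$. Its $T_1$ has the heavier subtree of the root of $T_0$ at $1$ and the lighter one at $01$. The lighter subtree has weight in $[1/3,1/2]$. We write $r_{\rm L}(P)$ for the redundancy of this code, so that $r\le r_{\rm L}$.

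### C. Known redundancy bounds

Gallager [4] proved that the redundancy of a Huffman code is at most $\sigma+p_{\max}$. For AIFV codes the following is known.

**Theorem 1** ([1, Theorem 5]). *If $p_{\max}<1/2$, then $r(P)\le1/4$.*

## III. Worst-case redundancy of optimal binary AIFV codes

For $0<p\le1/2$ define
$$V(p)=\sup_{p_{\max}\le p}r(P),\qquad W(p)=\sup_{p_{\max}=p}r(P).$$
For $0<x\le 1/2$, let $K(x)$ be the power of two with $1/2<K(x)\,x\le1$. Put
$$u_K(x)=2-2Kx+\log(Kx),\qquad u(x)=u_{K(x)}(x),\qquad d(x)=\max\Big\{\frac{K(x)x}{2},\,1-K(x)x\Big\}.$$
The functions $u$ and $d$ are unchanged when $x$ is halved, and $1/3\le d\le1/2$. For every power of two $K$ we have $u_K\le u\le\sigma$. The value $\sigma$ is attained exactly when $Kx=\lambda/2$.

Given $p$, let $n=\lfloor1/p\rfloor$ and $s=1-np$. Define
$$F(p)=u(p)+(p+s)\,d(p)-s\log\frac ps\qquad\text{if } s\le p/2,$$
and $F(p)=0$ otherwise, with the usual convention $0\log\infty=0$. Finally, let
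$$R_N=F(1/N)=u(1/N)+\frac{d(1/N)}{N}.$$

### A. Sources with $p_{\max}\le p$

**Theorem 2.** *For every $0<p\le1/2$,*
$$V(p)=\sup_{p_{\max}\le p}r_{\rm L}(P)=\max\Big\{F(p),\ \max_{N\ge1/p}R_N\Big\}.$$
*The inner maximum is attained at some $N<2\lceil1/p\rceil$.*

The value $R_N$ is approached by the uniform source on $N$ symbols with one extra symbol of vanishing probability. When $s\le p/2$, the value $F(p)$ is approached in the same way by $(p^{\times n},s)$. Table I compares $R_N$ with the limiting Huffman redundancy $u(1/N)+1/N$ of the same sources.

**Table I.** Limiting redundancy for uniform sources with one vanishing symbol.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $R_N$ | .2500 | .1928 | .1250 | .1581 | .1373 | .1110 | .0625 | .1017 | .1181 | .1191 | .1095 | .0984 |
| Huffman | .5000 | .4150 | .2500 | .2781 | .2484 | .1926 | .1250 | .1634 | .1781 | .1769 | .1650 | .1457 |

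For example, $V(0.49)=R_3$, $V(1/4)=R_5$, $V(1/6)=R_6$ and $V(1/7)=R_{11}$.

**Corollary 1.** *If $p_{\max}\le1/2$, then*
$$r(P)\le\sigma+\log\frac4{4-p_{\max}}=\sigma+\frac{p_{\max}}{4\ln2}+O(p_{\max}^2).$$
*Along a sequence $p\to0$ we have $W(p)=\sigma+\frac{p}{4\ln 2}+O(p^2)$. In particular, $V(p)>\sigma$ for all $p$.*

**Remark 1.** By [3], all these worst-case values also hold for the optimal 2-bit delay decodable codes with any finite number of code tables.

**Remark 2.** Over all sources, AIFV codes and Huffman codes on pairs of symbols have the same worst-case redundancy $1/2$ per symbol [1]. This equality fails on every class $p_{\max}\le p\le1/2$. There, Gallager's bound gives at most $(\sigma+p^2)/2$ per symbol for pairs. This is less than $V(p)$, because $V\ge R_3$ on $[1/3,1/2]$, $V\ge R_5$ on $[1/5,1/3]$, and $V>\sigma$ everywhere.

### B. Sources with $p_{\max}=p$

**Theorem 3.**

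*(a) For $1/3\le p\le1/2$,*
$$W(p)=\max\Big\{F(p),\ 1-h(p)+\frac{p(1-p)}2\Big\}.$$

*(b) For $0.2\le p\le0.28$,*
$$W(p)=2-h(p)-\frac32(1-p)+\frac{(1-p)^2}8.$$

On $[2/5,1/2]$ we have $F(p)=3(1-2p)+p(1-p)-h(2p)$. Thus $W$ falls from $1/4$ at $p=1/2$ to about $0.126$ at $p\approx0.48$, and then rises to $0.193$ at $p=1/3$.

To describe $W$ for small $p$, put
$$\psi(t)=t\log t-2t+2,\qquad \omega(t,c)=\psi(t)+c-\big((1-c)t-1\big)^+,$$
$$\Phi_p(\theta)=u(\theta)+\theta\,\omega\Big(\frac p\theta,\frac{K(\theta)\theta}2\Big).$$

**Theorem 4.** *There is $p_0>0$ such that, for all $p<p_0$,*
$$W(p)=\max\Big\{F(p),\ \max_{1/p-1\le M\le2/p}\Phi_p\Big(\frac{1-p}M\Big)\Big\},\tag{2}$$
*where $M$ ranges over integers.*

The second family of extremal sources has one symbol of probability $p$, $M$ equiprobable symbols, and one vanishing symbol. We have not computed $p_0$.

**Corollary 2.** *Fix $1<t<2$ and let $p=t\lambda2^{-k-1}$. As $k\to\infty$,*
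$$\frac{W(p)-\sigma}{p}\longrightarrow\frac{\omega(t,\lambda/4)}t .$$

This limit tends to $\lambda/4\approx0.361$ as $t\to1$ and to $(3\lambda-4)/8\approx0.041$ as $t\to2$. So the first-order term of $W$ oscillates periodically in $\log p$.

## IV. Proofs of Theorems 2–4

We use two elementary inequalities:
$$1-h\Big(\frac{1-\varepsilon}2\Big)\le0.74\,\varepsilon^2,\qquad h(\varepsilon)\ge2.75\,\varepsilon\qquad(0\le\varepsilon\le1/3).\tag{3}$$
It suffices to check both at $\varepsilon=1/3$. For the first, the left side divided by $\varepsilon^2$ is a power series with nonnegative coefficients. For the second, $h$ is concave.

We begin with a lemma that removes the lower part of the Huffman tree. It generalizes the estimate in [1, Lemma 5].

**Lemma 1.** *Let $x$ be a stage of $P$. Let $\theta\le x_N$ be the heavier weight in the last merge before this stage, with $\theta=0$ if there was none. Take AIFV trees for $x$ whose master nodes carry only original symbols, with $\mu_0=\mu_1=\mu$ and $c=L_1-L_0\in[1/4,3/4]$. Attach the Huffman subtrees below the merged weights, lifting whenever $a>2b$. The resulting code for $P$ has redundancy at most*
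$$L_0-H(x)+c(\mu+\theta).$$

**Proof.** The two full trees have the same master probability, and their average lengths differ by $c$. By (1), the average length of the code equals the cost of its $T_0$ at price $c$.

Apply the chain rule for entropy. A merged pair $a\ge b$, with $\tau=b/(a+b)$, contributes the following to cost minus entropy:
$$(a+b)(1-h(\tau))\quad\text{if }a\le2b,\qquad ca+2b-(a+b)h(\tau)\quad\text{if }a>2b.$$
By (3), both expressions are at most $c(a-b)$. In the order of merging, the pairs satisfy $b_1\le a_1\le b_2\le a_2\le\dots\le\theta$. So the contributions sum to at most $c\theta$. ∎

Next we describe the top of the tree. Define length vectors $\ell^0,\ell^1$ of each dimension $N\ge2$ recursively. For $N=2$, let $\ell^0=(1,1)$ and $\ell^1=(1,2)$. To pass from $N$ to $N+1$, delete the first entry $l$ and append $l+1,l+1$.

The vector $\ell^i$ is non-decreasing, its entries differ by at most one, and its Kraft sum is $1-i/4$. The difference $\ell^1-\ell^0$ has entries $0$ and $1$. For a probability vector $x$ of dimension $N$, put
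$$\Delta(x)=(\ell^1-\ell^0)\cdot x,$$
$$G(x)=\ell^0\cdot x-H(x)+\Delta(x)\,x_N,$$
$$D(x)=G(x)-(1-\Delta(x))\,x_{N-1}+x_N\qquad(N\ge3).$$

Call a sorted vector *flat* if $x_1\le x_{N-1}+x_N$, and *narrow* if $x_1\le2x_N$. Narrow vectors are flat. If $x$ is flat and $N\ge3$, its next stage is the narrow vector $x'=(x_{N-1}+x_N,x_1,\dots,x_{N-2})$. The recursion gives
$$\ell^i\cdot x=\ell^i\cdot x'+x_{N-1}+x_N,\qquad \Delta(x)=\Delta(x').\tag{4}$$

**Lemma 2.** *Let $x$ be flat.*

*(a) The vector $\ell^i$ minimizes $\ell\cdot x$ among integer vectors with Kraft sum at most $1-i/4$.*

*(b) $\Delta(x)$ is the weight of the lighter child of the Huffman root, so $\Delta(x)\le1/2$. If $N$ is a power of two, it is the sum of the last $N/2$ entries.*

*(c) Suppose that $x$ is a stage of a source $P$ with $p_{\max}\le1/2$. Then $r_{\rm L}(P)\le G(x)$ if $x_{N-1}\le2x_N$, and $r_{\rm L}(P)\le D(x)$ otherwise.*

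**Proof.** (a) Take a non-decreasing optimal vector with the least sum of entries. Suppose $\ell_N\ge\ell_1+2$. Then $\ell_N\ge3$, and $\ell_{N-1}=\ell_N$, since otherwise $\ell_N$ could be decreased. Increase $\ell_1$ by one and decrease $\ell_{N-1}$ and $\ell_N$ by one. This increases neither the Kraft sum nor, by flatness, $\ell\cdot x$, which is a contradiction. So the entries differ by at most one. Such non-decreasing vectors form a chain under the entrywise order, and $\ell^i$ is the least feasible one.

(b) Iterate (4) down to dimension two.

(c) All later stages are narrow, so among the remaining pairs only $(x_{N-1},x_N)$ can be lifted. Apply Lemma 1 to the trees with lengths $\ell^0,\ell^1$. In the second case, lift $x_{N-1}$ in both trees. ∎

For $K=K(p)$, the vector $(p^{\times n},s)$ reaches the stage $\big((2p)^{\times(n-K)},\,p+s,\,p^{\times(2K-n-1)}\big)$. Its lighter half has weight $d(p)$. Using (4), we obtain
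$$D(p^{\times n},s)=F(p)\quad(s\le p/2),\qquad G\big((1/N)^{\times N}\big)=R_N.\tag{5}$$

**Lemma 3.** *For a set $A$ of indices, let $x(A)=\sum_{i\in A}x_i$. For any sets $A$ and $B$, the function $x(A)x(B)-H(x)$ is convex on the probability simplex. In particular, $G$ and $D$ are convex.*

**Proof.** Take a direction $v$ with $\sum v_i=0$, and let $\chi=\sum v_i^2/x_i$. Cauchy–Schwarz gives $v(A)^2\le x(A)(1-x(A))\chi\le\chi/4$, and likewise for $B$. So the second derivative is $\lambda\chi+2v(A)v(B)\ge(\lambda-1/2)\chi\ge0$. ∎

**Lemma 4.** *If $x$ is narrow, then $G(x)\le\max_{N\le M<2N}R_M$.*

**Proof.** The narrow vectors form a simplex with vertices
$$\frac{(2^{\times j},1^{\times(N-j)})}{N+j},\qquad 0\le j<N.$$
The $j$-th vertex arises from the uniform vector on $N+j$ symbols by merging $j$ equal pairs. By (4) and (5), $G$ equals $R_{N+j}$ there. Apply Lemma 3. ∎

The next two lemmas handle the vectors that are not narrow. We write $u_M=u(1/M)$ and $d_M=d(1/M)$ when the subscript is a number of symbols and no argument is shown.

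**Lemma 5.** *If $M=2m+1\ge9$, then $u_M+\frac{M+1}{2M^2}\le\max\{R_m,R_{m+1}\}$.*

**Proof.** Let $K=K(2/M)$. Use $u\ge u_K$ and $d\ge1/3$, and then (3):
$$\frac mMR_m+\frac{m+1}MR_{m+1}\ge u_M-\Big(1-h\Big(\frac mM\Big)\Big)+\frac2{3M}\ge u_M-\frac{0.74}{M^2}+\frac2{3M}.$$
The claim follows because $M/6\ge1.24$. ∎

Lemma 5 and Table I give $R_{2m+1}\le\max\{R_m,R_{m+1}\}$ for all $m\ge2$. Also $R_{2m}<R_m$. This proves the last sentence of Theorem 2.

**Lemma 6.** *Let $n\ge2$, $1\le i\le n$ and $j=n-i$. Put*
$$w_i=\frac1n\Big(1^{\times j},\ \Big(\frac{2i}{2i+1}\Big)^{\times i},\ \frac i{2i+1}\Big).$$
*Then $G(w_i)\le\max_{M>n}R_M$.*

**Proof.** Let $K=2^k\le n<2K$. In dimension $n+1$, the first $2K-n-1$ entries of $\ell^0$ equal $k$ and the others equal $k+1$. The vector $e=(2^{\times n},1)/(2n+1)$ has $G(e)=R_{2n+1}$. This settles $j=0$, so assume $j\ge1$.

*Case 1: $j<2K-n-1$.* This forces $n\ge4$. The vector $w_i$ lies on the segment between $e$ and
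$$w'=\frac{(4^{\times j},2^{\times i},1)}{M},\qquad M=2(n+j)+1.$$
Split the entries of $w'$ into equal parts $1/M$. The lengths become $k+1$ and $k+2$, with Kraft sum one. Hence $\ell^0\cdot w'-H(w')=u_M$.

Moreover, $w'$ is entrywise at most $(4^{\times j},2^{\times(i+1)})/M$, which is $(M+1)/M$ times a narrow probability vector. So $\Delta(w')\le(M+1)/(2M)$. Lemma 5 gives $G(w')\le\max\{R_{n+j},R_{n+j+1}\}$, and convexity finishes this case.

*Case 2: $j\ge2K-n-1$.* Direct calculation gives
$$G(w_i)=u_n+\frac\beta n,\qquad \beta=1-i\log\Big(1+\frac1{2i}\Big)-\big(1-\Delta(w_i)\big)\frac i{2i+1}.$$
The vector $w_i$ is flat, so $\Delta(w_i)\le1/2$. For $i\ge2$ we get
$$\beta\le1-2\log\tfrac54-\tfrac15<\tfrac16\le \tfrac12 d_n,$$
and so $G(w_i)\le R_{2n}$.

For $i=1$, (4) gives $\Delta(w_1)=d_n$, so $\beta<0.0818+d_n/3$. We distinguish three possibilities.

- If $n=K$, then $d_n=1/2$ and $\beta<1/4$. Hence $G(w_1)\le R_{2n}$.
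- If $n\le12$ and $n\ne K$, use $G(w_1)\le R_n-0.14/n$. For $n=3,5,6,7,9,10,11,12$, Table I shows that this is less than $R_M$ with $M=5,6,11,11,11,11,12,13$, respectively.
- If $n\ge13$ and $n\neq K$, let $\alpha=(n+1)/(3n)$. From $u\ge u_K$ we get
$$\alpha R_{n+1}+(1-\alpha)R_{2n-1}\ge u_n-\delta+\frac{d_{n+1}+d_{2n-1}}{3n},$$
where $\delta=\alpha\log(3\alpha)+(1-\alpha)\log\frac{3(1-\alpha)}2$. Taylor's theorem at $\alpha=1/3$ gives $\delta\le\lambda/(4n^2)$. The function $d$ is convex on $[1/(2K),1/K]$, and this interval contains $\frac1{n+1}<\frac1n<\frac2{2n-1}$. Hence $d_{n+1}+d_{2n-1}\ge d_n+1/3$. Since $1/9-\lambda/(4n)>0.0818$ for $n\ge13$, the right side exceeds $G(w_1)$. ∎

We turn to lower bounds. Let $x\oplus\delta$ be the source obtained from a sorted source $x$ by moving probability $\delta$ from its last symbol to a new symbol. This does not change $p_{\max}$. Call a tree *reduced* at price $c$ if every master node of weight $a$ has descendants of total weight less than $(1-c)a$.

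**Lemma 7.** *Let $0<c\le1/2$. Suppose that every reduced tree of type $T_i$ for $x$ has cost at least $J_i$, for $i=0,1$. Then*
$$\liminf_{\delta\to0}r(x\oplus\delta)\ge cx_N+\min\{J_0,J_1-c\}-H(x).$$

**Proof.** The cost of a tree for $x\oplus\delta$ is at least $1-\delta/x_N$ times its cost under the weights $(x,0)$. So we may give the new symbol weight zero. Deleting it saves at least $cx_N$ in each possible position:

- If it is a master node, its descendants move up.
- If it is a leaf with a sibling, the sibling moves up.
- If it is the only descendant of a master node, that node becomes a leaf.
- Suppose it is one of the two subtrees of $T_1$, and consider the root of the other subtree. If this root has two children, place them at $1$ and $01$. If it is a master node, place its symbol at $1$ as a leaf and its descendants at $01$.

Next, take a master node of weight $a$ whose descendants weigh $b\ge(1-c)a$. Undoing its lift changes the cost by $(1-c)a-b\le0$. Repeating this step gives a reduced tree. The claim now follows from (1). ∎

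**Lemma 8.** *Let $q=(1-p)/M$ and $c=K(q)q/2$. If $q\le p\le5q/2$ and $cp\le q$, then $W(p)\ge\Phi_p(q)$.*

**Proof.** Apply Lemma 7 to $x=(p,q^{\times M})$, and write $K(q)=2^k$. Since $(1-c)p\le2q$, a reduced tree has at most one master node. This node carries $p$ and has a single symbol $q$ below it. Treat these two symbols as one leaf of weight $p+q$, with extra cost $cp+2q$.

Charge each leaf of depth $l$ an additional $q2^{k+1-l}$. By Kraft's inequality, the charges in $T_i$ total at most $4c-ic$. Minimizing over integers $l$, we find the following lower bounds on cost plus charge.

- A symbol $q$ contributes at least $q(k+2)$.
- The symbol $p$ at a leaf contributes at least $pk+2q-(p-2q)^+$.
- The combined leaf contributes at least $pk+2q+q(k+2)-((1-c)p-q)$.

Since $cp\le q$, we have $p-2q\le(1-c)p-q$. So we may take
$$J_i=pk+2q+(1-p)(k+2)-((1-c)p-q)^+-4c+ic.$$
Then $cq+J_0-H(x)=\Phi_p(q)$. ∎

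In the remaining proofs, the *$p$-stage* of a source with $p_{\max}\le p$ is the first stage with $x_{N-1}+x_N>p$. It satisfies $x_1\le p$, so it is flat and $N\ge1/p$. If $p_{\max}=p$, we may take $x_1=p$ to be an original symbol.

**Proof of Theorem 2.** *Lower bound.* Apply Lemma 7 to the uniform source on $N\ge1/p$ symbols, with $c=d_N$. Reduced trees have no master nodes. So Lemma 2(a) and (5) give $V(p)\ge R_N$.

If $0<s\le p/2$, take $x=(p^{\times n},s)$ and $c=d(p)$. Let $x'=(p+s,p^{\times(n-1)})$. A master node of a reduced tree must carry $p$ and have only $s$ below it. A tree with such a node costs at least $\ell^i\cdot x'+cp+2s$. A tree without one costs at least
$$\ell^i\cdot x=\ell^i\cdot x'+p+s\ge\ell^i\cdot x'+cp+2s.$$
Lemma 7 and (5) now give $V(p)\ge W(p)\ge F(p)$. For $s=0$, the uniform source gives the same conclusion.

*Upper bound.* Let $R^*=\max_{M\ge1/p}R_M$, and let $x$ be the $p$-stage of $P$. If $x$ is narrow, then $r_{\rm L}\le R^*$ by Lemmas 2 and 4. Otherwise $N\ge3$ and the next stage is narrow, so the same conclusion holds if $N-1\ge1/p$. If $N=1/p$, then $x$ is uniform. There remains the case $N=n+1$, $s>0$.

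In this case $x$ lies in the simplex
$$X=\Big\{p\ge x_1\ge\dots\ge x_N,\ \sum x_i=1\Big\}.$$
Its vertices are $v_1,\dots,v_N$, where the last $i$ entries of $v_i$ equal $p-(p-s)/i$ and the others equal $p$. All points of $X$ are flat. The vertices $v_2,\dots,v_N$ are narrow, and so is $v_1$ if $s\ge p/2$. In that case $x_{N-1}\le2x_N$ throughout $X$, and convexity gives $r_{\rm L}\le G(x)\le R^*$.

Suppose $s<p/2$, so that $2/(2n+1)<p<1/n$. Cut $X$ by the hyperplane $x_{N-1}=2x_N$, which separates $v_1$ from the other vertices. The new vertices have the form
$$w=(p^{\times(n-i)},z^{\times i},z/2),\qquad 1\le i\le n,$$
where $z$ is fixed by normalization. Such a point is an affine function of $p$. It equals $(2^{\times n},1)/(2n+1)$ at $p=2/(2n+1)$, and it equals $w_i$ at $p=1/n$. So $G(w)\le R^*$ by Lemmas 3 and 6. Since $\Delta(w)\le1/2$, we also have $D(w)\le G(w)$.

By convexity, $G\le R^*$ on the part of $X$ with $x_{N-1}\le2x_N$. On the other part, $D\le\max\{D(v_1),R^*\}$, and $D(v_1)=F(p)$. Lemma 2(c) completes the proof. ∎

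**Proof of Corollary 1.** Every term in Theorem 2 is $F(x)$ for some $x\le p$, and $F(x)\le u(x)+xd(x)$. We have
$$\max_{y>0}\,(2-\beta y+\log y)=\sigma-\log(\beta/2).$$
Apply this with $y=K(x)x$ to each of the two branches of $d$:
$$u(x)+xd(x)\le\sigma+\max\{-\log(1-x/4),\ x-\log(1+x/2)\}.$$
The function $\log\frac{1+x/2}{1-x/4}-x$ is concave on $[0,1/2]$ and nonnegative at both ends. So the first term is the larger one, and the bound follows.

If $N$ is the integer nearest to $2^{k+1}/\lambda$, then $W(1/N)\ge R_N=\sigma+\lambda/(4N)+O(N^{-2})$. ∎

**Proof of Theorem 3(a).** Let $A(p)=1-h(p)+p(1-p)/2$ and $q=(1-p)/2$. Apply Lemma 7 to $(p,q,q)$ with $c=p$. Since $(1-c)p\le q$, reduced trees have no master nodes. This gives $W(p)\ge G(p,q,q)=A(p)$. We have already shown that $W\ge F$.

For the upper bound, the case $p=1/2$ follows from Theorem 2. For $p<1/2$, the $p$-stage has $N\ge3$. Also $N\le4$, since $N\ge5$ would give total weight greater than $3p$.

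*Case $N=3$.* Write $x=(p,1-p-y,y)$ with $1-2p\le y\le q$. Lemma 1 with lengths $\ell^0,\ell^1$ gives
$$r\le g(y):=2-p+py-H(x).$$
Alternatively, pair $p$ with $y$, lift $p$, and place $x_2$ at $01$ in $T_1$. Since $x_2\le p\le1/2$, Lemma 1 gives
$$r\le1+2y+x_2(1-x_2)-H(x)\le f(y):=1+2y+p(1-p)-H(x).$$
Both $f$ and $g$ are convex. They agree at $y_0=q(1-\varepsilon)$, where $\varepsilon=p/(2-p)\le1/3$. By (3),
$$g(y_0)-g(q)=(1-p)\Big(1-h\Big(\frac{1-\varepsilon}2\Big)-\frac{p\varepsilon}2\Big)\le0.$$
So $r\le g(q)=A(p)$ for $y\ge y_0$.

For $y\le y_0$ we use $f$. If $p\ge2/5$, its value at the left endpoint is $f(1-2p)=F(p)$. If $p<2/5$, then $y\ge(1-p)/3$, and
$$f\Big(\frac{1-p}3\Big)=1-h(p)+(1-p)\Big(p+\frac23-h\Big(\frac13\Big)\Big)\le A(p).$$
Convexity finishes this case.

*Case $N=4$.* Pair $p$ with $x_4$ and lift $p$. Pair $x_2$ with $x_3$. Place the lighter of the two pairs at $01$ in $T_1$. With $m=p+x_4$, Lemma 1 gives
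$$r\le2-p+x_4+m\min\{m,1-m\}-H(x).\tag{6}$$
Now let $p=x_1$ vary too. The vector $x$ lies in the tetrahedron given by $x_1\ge1/3$, $x_2\ge x_3\ge x_4$ and $x_3+x_4\ge x_1$. By Lemma 3, the right side of (6) is convex on each side of the plane $m=1/2$. Table II lists all vertices of the two pieces.

**Table II.** Values of (6), rounded up except for the first.

| Vertex | Value |
|---|---|
| $(1,1,1,0)/3$ | $R_3$ |
| $(3,2,2,2)/9$ | 0.161 |
| $(2,2,1,1)/6$ | 0.166 |
| $(4,3,3,2)/12$ | 0.125 |
| $(3,2,2,1)/8$ | 0.095 |
| $(2,1,1,1)/5$ | 0.119 |

Each value is at most $R_3-\frac56(x_1-\frac13)$. This is the tangent at $1/3$ to the convex function $A$. Hence $r\le A(p)$. ∎

**Proof of Theorem 3(b).** For the lower bound, use Lemma 8 with $M=4$. Here $c=2q$, and $(1-c)p\le q$ because $2p^2+3p\le1$. So $\Phi_p(q)$ is the stated expression. It is decreasing on the interval and exceeds $0.129$.

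Consider the $p$-stage, which has $N\ge4$. If $N\ge8$, its next stage and Lemma 4 give $r\le\max_{M\ge7}R_M=R_{11}<0.12$.

If $5\le N\le7$, the stage with four entries is narrow and still contains $p$. The same holds if $N=4$, because then $x_4\ge1-3p\ge p/2$. Let $y_1\ge y_2\ge y_3$ be the other three entries. By Lemma 2,
$$r\le2-H(p,y_1,y_2,y_3)+(y_2+y_3)y_3.$$
The right side is convex on the triangle of sorted $y$ with sum $1-p$ and $y_1\le2y_3$. The vertices are proportional to $(1,1,1)$, $(2,1,1)$ and $(2,2,1)$. Its values there are $2-h(p)-\alpha(1-p)+\beta(1-p)^2$, with
$$(\alpha,\beta)=\big(\log3,\tfrac29\big),\quad\big(\tfrac32,\tfrac18\big),\quad\big(\log5-\tfrac45,\tfrac3{25}\big).$$
For $p\ge0.2$ the second value is the largest. ∎

**Proof of Theorem 4.** All asymptotic estimates are uniform in the source as $p\to0$. Let $W_0$ be the right side of (2), and call $M$ *admissible* if $1/p-1\le M\le2/p$.

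*Step 1: the lower bound.* As $M$ runs over admissible integers, $q=(1-p)/M$ crosses $[p/2,p]$ in steps of size $O(p^2)$. Some $q$ therefore has $K(q)q=\lambda/2+O(p)$. Since $\Phi_p(q)=u(q)+O(p)$, we get $W_0\ge\sigma-O(p)$. The maximizing $q$ must have $K(q)q=\lambda/2+o(1)$, so it satisfies the hypotheses of Lemma 8. Together with $W\ge F$, this gives $W\ge W_0$.

*Step 2: a bound at one level.* Suppose that a source with $p_{\max}=p$ has $r>W_0$. Let $x$ be its $p$-stage, and choose $K=2^k$ with $K<N\le2K$. Continue merging until $K$ weights $y_i$ remain. Let $\theta=x_{2K-N+1}$ be the heavier weight in the last merge. Then $p/2<\theta\le p$, and $y_i=\theta(1+f_i)$ with $0\le f_i\le1$. If $N<2K$, then $p$ is one of the $y_i$. If $N=2K$, then $\theta=p$.

Let $S=\sum f_i(1-f_i)$, omitting the term of the symbol $p$ when $N<2K$. Put $t=p/\theta$ and $\nu=(1-p)/\theta$. Modulo one, $\nu$ is the sum of the $f_i$ that occur in $S$. Hence
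$$\operatorname{dist}(\nu,\mathbb Z)\le2S.\tag{7}$$
We have $\psi(1)=\psi(2)=0$ and $\psi''\ge\lambda/2$ on $[1,2]$. So $\psi(1+f)\le-f(1-f)/3$, and
$$k-H(y)=u_K(\theta)+\theta\sum_i\psi(1+f_i)\le u_K(\theta)+\theta\psi(t)-\theta S/3.\tag{8}$$
Lemma 1 gives $r\le k-H(y)+\Delta(y)\theta$. Since $r\ge\sigma-O(p)$, it follows that
$$K\theta=\lambda/2+O(\sqrt p),\qquad S=O(1).$$
In particular, $K=K(\theta)$. Put $c=K\theta/2=\lambda/4+o(1)$.

Now $\sum f_i=1/\theta-K<0.39K$, and each $f_i\ge1/2$ satisfies $1\le f_i+2f_i(1-f_i)$. So at least $0.6K$ nodes other than $p$ have $f_i<1/2$, and these $f_i$ sum to at most $2S$. Among the nodes other than $p$, the lightest therefore has weight $\theta+O(p^2S)$. The next $K/2$ have total weight $c+O(pS)$. In particular, $\Delta(y)\le c+O(pS)$.

If $(1-c)p\le\theta$, keep the trees already used. Otherwise $N<2K$. In that case, start with all $y_i$ at depth $k$, pair $p$ with the lightest other node, and lift $p$. Let the next $K/2$ lightest nodes form the subtree placed at $01$ in $T_1$. In both cases, Lemma 1 and (8) give
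$$r\le\Phi_p(\theta)-\theta S/3+O(p^2S)\le\Phi_p(\theta)-\theta S/4.\tag{9}$$

*Step 3: rounding.* Within distance one of $\nu$, the function $\nu'\mapsto\Phi_p((1-p)/\nu')$ has Lipschitz constant $O(p^{3/2})$. Indeed, its argument changes at rate $O(p^2)$, we have $u'=O(p^{-1/2})$ there, and the other term of $\Phi_p$ is $O(1)$-Lipschitz.

Let $M$ be an integer nearest to $\nu$. By (7) and (9), $r\le\Phi_p((1-p)/M)$ for small $p$. So $M$ is not admissible. Since $1/p-1\le\nu<2/p-2$, this forces $s>0$ and $M=n-1$.

The integer $n$ is admissible, so $r>\Phi_p(\theta)-O(p^{3/2})$. Comparing with (9) gives $S=O(\sqrt p)$. Since $s/p\le\nu-(n-1)\le2S$, we obtain
$$s=o(p),\qquad t=1+O(p^{3/2}),\qquad r\ge u(\theta)+cp-o(p).\tag{10}$$

*Step 4: the remaining sources.* Call $p-x_i$ the deficit of $x_i$. The total deficit is
$$Np-1=(N-n)p-s\ge p-o(p).$$
Consider the passage from $x$ to $y$. By (10), the unmerged entries have total deficit at most $K(p-\theta)=o(p)$. A merged pair with parameter $f$ has deficit $\theta(1-f)+2(p-\theta)$. So the pairs with $f\ge1/2$ have total deficit $o(p)$ as well. The lightest pair must therefore have $f<1/2$, and hence $f\le2S$. Thus $x_{N-1}+x_N=p+o(p)$.

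Let $\tau=x_N/(x_{N-1}+x_N)$. For a merged pair $(a,b)$ we have the identity
$$\theta\psi\Big(\frac{a+b}\theta\Big)+(a+b)\Big(1-h\Big(\frac b{a+b}\Big)\Big)=\frac\theta2\Big(\psi\Big(\frac{2a}\theta\Big)+\psi\Big(\frac{2b}\theta\Big)\Big).$$
The right side is nonpositive for every pair except possibly the lightest, because the entries of the other pairs lie in $[\theta/2,\theta]$. With (8), this gives
$$\ell^0\cdot x-H(x)\le u(\theta)+p(1-h(\tau))+o(p).$$
Also $\Delta(x)=\Delta(y)\le c+o(1)$.

If $\tau\ge1/3$, Lemma 2(c) gives $r\le G(x)\le u(\theta)+p(0.082+c/2)+o(p)$, which contradicts (10). So $\tau<1/3$, and by (3),
$$r\le D(x)\le u(\theta)+p\,(c+2\tau-h(\tau))+o(p)\le u(\theta)+p\,(c-3\tau/4)+o(p).$$
By (10), $\tau=o(1)$. Hence $x_{N-1}=p-o(p)$, and no other pair has $f<1/2$. The total deficit is then $p+o(p)$, so $N=n+1$.

Consequently $x_N=s+\eta$, where $\eta=\sum_{i\le n}(p-x_i)\ge0$. On the segment from $(p^{\times n},s)$ to $x$, the last entry is $o(p)$ and all others are $p-o(p)$. Along this segment the entropy increases by at least $\eta\Lambda$, where $\Lambda\to\infty$ as $p\to0$. The other terms of $D$ change by $O(\eta)$. Therefore
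$$r\le D(x)\le D(p^{\times n},s)=F(p)\le W_0$$
for small $p$, which is a contradiction. ∎

**Proof of Corollary 2.** Let $\theta^*=p/t=\lambda2^{-k-1}$. Since $t\in(1,2)$ is fixed, $F(p)$ stays below $\sigma$ by a positive constant. An admissible $q=(1-p)/M$ with $\Phi_p(q)\ge\sigma-O(p)$ must satisfy $q=\theta^*(1+o(1))$. For such $q$,
$$\Phi_p(q)\le\sigma+\theta^*\omega(t,\lambda/4)+o(p).$$
Equality holds for the admissible $q$ nearest to $\theta^*$. ∎

## V. Conclusion

For every $p\le1/2$, we determined the worst-case redundancy of optimal binary AIFV codes over sources with $p_{\max}\le p$, and we showed that the lifted Huffman code attains it. This fixes how far the bound $1/4$ of [1] can be improved by a non-decreasing function of $p_{\max}$. No such bound can go below Gallager's constant.

Under the constraint $p_{\max}=p$, we found the exact value on $[0.2,0.28]$, on $[1/3,1/2]$ and below an unspecified threshold $p_0$. On $[p_0,0.2)$ and $(0.28,1/3)$, Theorem 2 gives an upper bound, while $F$ and Lemma 8 give lower bounds. These need not agree. It remains open whether the two families of extremal sources found here suffice for every $p$.
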